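# A Short Proof of Terminal Constraint Feasibility for Nominal Platoon MPC, with a Corrected Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Du stated an explicit prediction horizon within which a vehicle platoon can reach its desired speed and spacing under acceleration, speed and safety constraints. Their formula is false as printed. This note corrects it and gives a short, self-contained proof. As in their analysis, the dynamics are nominal and the leader's speed is constant. The safe distance is either linear with a sufficiently long headway, or the quadratic one that underlies their constants. We also require that the leader's speed lies strictly between the speed limits and that the desired spacing exceeds the safe distance. Neither requirement can be dropped. The proof uses one family of speed profiles and one telescoping inequality.

**Keywords:** model predictive control, vehicle platoon, terminal constraint, prediction horizon.

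## 1. Introduction

A model predictive control (MPC) problem with a terminal constraint is feasible only if its horizon is long enough. Zhang and Du [1, Theorem 1] gave such a horizon for connected and automated vehicles (CAVs) behind a constant-speed leader. For a related platoon model, sequential feasibility was established earlier in [2]. General theory shows that interior states of controlled invariant sets of constrained linear systems are null-controllable [3]. Here, however, boundary states are allowed and the horizon must be explicit. The argument in [1] is the only earlier one we know for this theorem.

That argument computes the interval of safe inputs, steers the vehicle onto the safety boundary in three cases, estimates a nonlinear recursion, and interpolates between two trajectories. We reverse the order. We first choose a speed profile that ends at the target, and then check safety backward from the target, where it reduces to a telescoping sum. The input intervals, the passage to the boundary and the estimates on the recursion are no longer needed.

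We keep four ideas from [1]: the hold–accelerate–cruise approach, geometric slowing, a continuity argument between a slow and a fast profile, and settling the vehicles one at a time. Forming speed profiles by pointwise minima and maxima is standard in velocity planning [4]. No result of these papers is used in the proof.

Since the printed horizon is false, what we prove is a corrected statement. It retains exact arrival from every admissible initial state, heterogeneous vehicles, and the sum over the platoon. The remarks after Theorem 1 explain each correction.

Section 2 gives the model, Section 3 the proof, and Section 4 the conclusion.

## 2. MPC Model

Vehicle $0$ drives at a constant speed $v_0$, where $0\le v_{min}<v_0<v_{max}$, and CAVs $1,\dots,n$ follow it. The cost does not affect feasibility and is omitted. Control uncertainties are omitted as in [1, Section 3.2].

Let $\tau>0$ be the sampling time, and put $\alpha_i=\tau a_{max,i}>0$ and $\beta_i=-\tau a_{min,i}>0$. After eliminating the input $u_i(k)=(v_i(k+1)-v_i(k))/\tau$, the constraints over the horizon $P$ are

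$$x_i(k+1)=x_i(k)+\tfrac{\tau}{2}\big(v_i(k)+v_i(k+1)\big),\tag{1}$$

$$-\beta_i\le v_i(k+1)-v_i(k)\le\alpha_i,\qquad v_{min}\le v_i(k)\le v_{max},\tag{2}$$

$$s_i(k):=x_{i-1}(k)-x_i(k)\ge d_i\big(v_i(k),v_{i-1}(k)\big),\tag{3}$$

$$v_i(P)=v_0,\qquad s_i(P)=d_i(v_0,v_0)+\delta.\tag{4}$$

Here $\delta>0$ is the margin of the desired spacing over the safe distance. Equation (4) makes all tracking errors vanish, so it implies any terminal constraint whose set contains the origin. A state is *admissible* if it satisfies the speed limits and Equation (3).

The safe distance has one of two forms:

$$d_i(v,\bar v)=L_i+\delta_1\tau v+\delta_2\tau(v-\bar v),\tag{L}$$

$$d_i(v,\bar v)=L_i+\tau v+\frac{\tau(v+\alpha_i)^2}{2\beta_i}.\tag{Q}$$

Form (L) is the one stated in [1]. For it we assume

$$\delta_1\ge1,\qquad 0\le\delta_2\le\tfrac12,\qquad H\beta_i\ge v_{max}-v_{min},\quad\text{where } H:=\delta_1+\delta_2+\tfrac12.$$

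With $\delta_2=\frac12$, this is the nominal parameter choice of [1, Section 3.1]. Form (Q) is the one that produces the constants in [1, Equations (29), (32) and (42)]. Both forms are convex and increasing in $v\ge0$.

## 3. MPC Terminal Constraints Feasibility

### 3.1. MPC sequential feasibility

We only need to know that braking is safe. Let $g_i(k)=s_i(k)-d_i(v_i(k),v_{i-1}(k))$ be the slack in Equation (3).

**Lemma 1.** Let $v_{min}\le\ell\le v_i(k)\le v_{max}$, and suppose that vehicle $i-1$ has speed at least $\ell$ at steps $k$ and $k+1$. If $v_i(k+1)=\max\{v_i(k)-\beta_i,\ell\}$, then $g_i(k+1)\ge g_i(k)$.

**Proof.** Write $v,v'$ for the two speeds of CAV $i$, and $\bar v,\bar v'$ for those of its predecessor. Either $v-v'=\beta_i$ or $v'=\ell$. Under (L),

$$\frac{g_i(k+1)-g_i(k)}{\tau}=(\tfrac12-\delta_2)\bar v+(\tfrac12+\delta_2)\bar v'-v+H(v-v').\tag{5}$$

This is at least $H(v-v')-(v-\ell)$, which is nonnegative in both cases. Under (Q), the same quotient is at least

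$$\ell-\frac{v+v'}{2}+(v-v')\Big(1+\frac{v+v'}{2\beta_i}\Big).$$

This equals $\ell+\beta_i$ in the first case and is at least $(v-\ell)/2$ in the second. ∎

### 3.2. MPC terminal constraints feasibility

Consider first one CAV in an admissible state behind a vehicle of constant speed $v_0$, and drop the index $i$. Put $w(k)=v(k)-v_0$, $w_0=w(0)$, $d_0=d(v_0,v_0)$ and $t_+=\max\{t,0\}$. A *profile* $w$ determines the spacing through

$$s(k+1)=s(k)-\tfrac{\tau}{2}\big(w(k)+w(k+1)\big).\tag{6}$$

Fix any closing speed $U>0$ with $w_0\le U\le v_{max}-v_0$, for instance $U=v_{max}-v_0$. Set

$$h=\frac{d(v_0+U,v_0)-d_0}{\tau U}\ge1,\qquad D=\frac{2h-1}{2h+1}\in(0,1),\qquad \epsilon=\frac{\delta}{\tau h}.$$

By convexity,

$$d(v_0+w,v_0)\le d_0+\tau hw\qquad\text{for }0\le w\le U.\tag{7}$$

Call a nonnegative sequence $q$ *gentle* if $q(k+1)\ge Dq(k)$ whenever $q(k)>\epsilon$. Nonnegative nondecreasing sequences are gentle, and so is a pointwise minimum of gentle sequences. The next lemma is the key to safety.

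**Lemma 2.** If $q(k),\dots,q(P)$ is gentle and $q(P)=0$, then

$$\frac{\tau}{2}\sum_{j=k}^{P-1}\big(q(j)+q(j+1)\big)\ge\tau hq(k)-\delta.$$

**Proof.** Let $l\ge k$ be the first index with $q(l)\le\epsilon$. For $k\le j<l$, the inequality $q(j+1)\ge Dq(j)$ rearranges to

$$\tfrac12\big(q(j)+q(j+1)\big)\ge h\big(q(j)-q(j+1)\big).$$

These terms sum to at least $h(q(k)-\epsilon)$, and the remaining terms are nonnegative. ∎

We now define the horizon. Its approach part $\rho_t=\rho_h+\rho_a+\rho_c$ counts steps of holding speed, accelerating and cruising:

$$\rho_h=\Big\lceil\frac{(d_0-s(0))_+}{\tau|w_0|}\Big\rceil,\qquad \rho_a=\Big\lceil\frac{U-w_0}{\alpha}\Big\rceil,\qquad \rho_c=\Big\lceil\frac{(\hat s-d(v_0+U,v_0))_+}{\tau U}\Big\rceil.$$

We take $\rho_h=0$ if $s(0)\ge d_0$. Otherwise admissibility forces $w_0<0$, so the quotient is defined. The number $\hat s$ is the spacing at step $\rho_h+\rho_a$ under the profile $\min\{A,U\}$, where

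$$A(k)=w_0+\alpha(k-\rho_h)_+.$$

The slowing part of the horizon consists of

$$\rho_1=\big\lceil\log_D(\epsilon/U)\big\rceil_+,\qquad \rho_2=\lceil U/\beta\rceil.$$

Finally, a CAV may have to drop back. Consider the profile that simply matches the leader's speed:

$$m(k)=\begin{cases}(w_0-\beta k)_+,&w_0\ge0,\\ \min\{A(k),0\},&w_0<0.\end{cases}$$

It vanishes from step $\rho_t+\rho_2$ on. Let $s_m$ be its final spacing and $\Delta=(d_0+\delta-s_m)_+$ its shortfall. Put $\rho_b=0$ if $\Delta=0$, and otherwise

$$\rho_b=1+\Big\lceil\frac{\Delta}{\tau\min\{\alpha,\beta,v_0-v_{min}\}}\Big\rceil.$$

**Theorem 1.** Under the assumptions of Section 2, the following hold for every admissible initial state.

(a) For one CAV, Equations (1)–(4) are feasible whenever

$$P\ge\underline P:=\rho_t+\max\{\rho_1,\rho_b\}+\rho_2.$$

In particular, $\underline P=\rho_t+\rho_1+\rho_2$ if $\Delta=0$.

(b) For $n$ CAVs, they are feasible whenever $P\ge\sum_{i=1}^n\underline P_i$. Here $\underline P_i$ is the bound in (a) for the state of CAV $i$ at step $t_{i-1}=\sum_{j<i}\underline P_j$. Before that step, CAV $i$ may move in any way that satisfies Equations (1)–(3), and full braking toward $v_{min}$ always does so.

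**Proof.** (a) The profile $m$ satisfies Equation (2), and it is safe. For $w_0\ge0$, this is Lemma 1 with $\ell=v_0$. For $w_0<0$, the spacing never decreases, the speed is unchanged up to step $\rho_h$, and from then on $s\ge d_0\ge d(v_0+m,v_0)$.

If $\Delta>0$, follow $m$ up to step $\rho_t+\rho_2$. Take $w=-\Delta/(\tau(\rho_b-1))$ at the next $\rho_b-1$ steps, and $w=0$ afterward. This satisfies Equation (2), keeps $w\le0$, and raises the spacing from $s_m\ge d_0$ to $d_0+\delta$. So we may assume $\Delta=0$.

*The family of profiles.* Let $r(k)=U$ for $k\le\rho_t$, and continue by

$$r(k+1)=\begin{cases}\max\{r(k)-\beta,\ Dr(k)\},&r(k)>\epsilon,\\ (r(k)-\beta)_+,&r(k)\le\epsilon.\end{cases}$$

This sequence is gentle and nonincreasing. Each step of the recursion either multiplies a value above $\epsilon$ by $D$, or replaces $r$ by $(r-\beta)_+$. There are at most $\rho_1$ steps of the first kind, and $\rho_2$ steps of the second kind bring $r$ to zero. Hence $r(P)=0$.

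For $0\le c\le U$, define pointwise

$$q^c=\min\{A,\,c,\,r\},\qquad w^c=\max\{m,\,q^c\}.\tag{8}$$

Then $w^c(0)=w_0$, $w^c(P)=0$ and $\min\{w_0,0\}\le w^c\le U$. The sequences $A,c,r,m$ have increments in $[-\beta,\alpha]$, and minima and maxima preserve this property. Thus $w^c$ satisfies Equation (2).

*Reaching the target.* The final spacing is continuous in $c$. At $c=0$ the profile is $m$, so the final spacing is at least $d_0+\delta$.

At $c=U$ the profile is at least $q^U$. Up to step $\rho_t$, we have $q^U=\min\{A,U\}$, which by the choice of $\rho_c$ brings the spacing to at most $d_0+\tau hU$. From that step on, $q^U=r$, which by Lemma 2 reduces the spacing by at least $\tau hU-\delta$. The final spacing at $c=U$ is therefore at most $d_0+\delta$.

Hence some $c$ gives Equation (4). Fix it, and write $q=q^c$ and $w=w^c$.

*Safety.* Let $K$ be the first step with $q(K)>m(K)$. Before $K$, or throughout if there is no such step, $w=m$ is safe. The inequalities

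$$A(K)\ge q(K)>m(K)\ge\min\{A(K),0\}$$

force $A(K)>0$. So from step $K$ on, $q$ is a minimum of three gentle sequences, and $m(k+1)=(m(k)-\beta)_+$. As $q$ is nonnegative there and drops by at most $\beta$ per step, it remains at least $m$. Thus $w=q$ on $[K,P]$.

For $K\le k\le P$, Equations (4) and (6), Lemma 2 and Equation (7) now give

$$s(k)=d_0+\delta+\frac{\tau}{2}\sum_{j=k}^{P-1}\big(q(j)+q(j+1)\big)\ge d_0+\tau hq(k)\ge d\big(v_0+w(k),v_0\big).$$

(b) Construct the trajectories in the order $i=1,\dots,n$. By Lemma 1 with $\ell=v_{min}$, CAV $i$ can stay admissible up to step $t_{i-1}$ by braking. From that step on, its predecessor drives at $v_0$. Part (a) brings CAV $i$ to its target at step $t_i$, and it stays there by holding the speed $v_0$. ∎

This completes the proof. The remarks below only compare the theorem with [1] and show why the corrections are needed.

**Remark 1 (the printed horizon).** In our notation, the bound of [1] for one CAV is

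$$\begin{aligned}&\Big\lceil\frac{(s(0)-d(v_{max},v_0))_+}{\tau v_{max}}\Big\rceil+\Big\lceil\frac{v_{max}-v(0)}{\alpha}\Big\rceil+\Big\lceil\frac{(d_0-s(0))_+}{v_0-v(0)}\Big\rceil\\&\qquad+\Big\lceil\log_{D_\infty}\Big(1-\frac{2(1-D_\infty)}{1+D_\infty}\Big(\frac1{1-D_0}-\sigma\Big)\Big)\Big\rceil+\Big\lceil\frac{v_0\delta_0}{\beta}\Big\rceil.\end{aligned}\tag{9}$$

Here $v_0\delta_0$ is the excess speed at which slowing begins, which corresponds to our $U$.

(i) *The first term is too small.* Take $v(0)=v_{max}=2v_0$ and let $s(0)=S\to\infty$. Then (9) equals $S/(2\tau v_0)+O(1)$. The spacing shrinks by at most $\tau v_0$ per step, so reaching any bounded terminal set takes at least $S/(\tau v_0)-O(1)$ steps. The term $\rho_c$ therefore divides by the closing speed. It also uses $\hat s$, to include the ground lost while the CAV is slower than the leader. If $w_0\ge0$, then $\hat s\le s(0)$.

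(ii) *Three terms carry over.* The second term is at least $\rho_a$, and the fifth is $\rho_2$. The third becomes $\rho_h$ once its quotient, a time, is divided by $\tau$ to give a number of steps.

(iii) *Under (Q), our logarithmic term is no larger.* The constants of [1] are $D_0=D$ and $D_\infty=(2h_\infty-1)/(2h_\infty+1)$, where $h_\infty=h-U/(2\beta)$. The symbol $\sigma$ is not defined there. It enters [1, Equation (42)] as the spacing margin, and we read it in the dimensionless form $\sigma=\delta/(\tau U)$. If the printed logarithm is defined and an integer $j\ge0$ is at least as large, then

$$h+\tfrac12-\sigma\le h_\infty(1-D_\infty^j)\le h(1-D^j).$$

The second inequality holds because $h(1-D^j)=\frac12\sum_{l=0}^{j-1}(D^l+D^{l+1})$ is nondecreasing in $D$. Hence $D^j\le\sigma/h=\epsilon/U$, so $\rho_1\le j$.

(iv) *A term for dropping back is missing.* From $v(0)=v_0$ and $s(0)=d_0$, exact arrival takes at least $\delta/(\tau(v_0-v_{min}))$ steps. This is unbounded as $v_{min}\uparrow v_0$, while (9) does not involve $v_{min}$. The case is overlooked in [1, Equation (45)], which asserts that hard braking always ends above the desired spacing. When speed matching does end there, $\rho_b=0$.

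**Remark 2 (the assumptions).** The spacing of CAV 1 cannot shrink if $v_0=v_{max}$ and cannot grow if $v_0=v_{min}$. A theorem for all admissible states must exclude both values.

To see that $\delta>0$ is needed, take (L), $w_0=U$ and $s(0)=d_0+\tau hU$. Put $y=s-d_0-\tau w/2$. Then $y(k+1)=y(k)-\tau w(k+1)$, and safety reads $y\ge\tau(h-\frac12)w$. Every safe trajectory therefore has $y(k+1)\ge Dy(k)$, and exact arrival gives

$$\delta=y(P)\ge D^Py(0)\ge D^{P+1}\tau hU>0.$$

This also shows $P\ge\rho_1-1$, so under (L) our logarithmic term is unavoidable up to one step. If the desired spacing has no margin but the terminal set allows a spacing tolerance, Theorem 1 applies with that tolerance as $\delta$.

**Remark 3 (the platoon sum).** The state defining $\underline P_i$ is taken when the predecessors have settled, as in scenario $\mathbb E_i$ of [1]. The five terms cannot all be evaluated at step $0$ instead. Take (L) with $\delta_2=\frac12$, and put $V=v_{max}-v_{min}$. Let $v_1(0)=v_{min}$, $\alpha_1<V$, $v_2(0)=v_{max}$ and $g_2(0)=0$. Equation (5) forces $v_2(1)\le v_{max}-(V-\alpha_1)/H$, which is below $v_0$ if $v_0$ is close to $v_{max}$. Recovery then takes arbitrarily long as $\alpha_2\to0$. Yet none of $\rho_t,\rho_1,\rho_2$ at step $0$ depends on $\alpha_2$.

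The sum can still be bounded by initial data. Let each waiting CAV always take the highest speed the constraints allow. After each step, either Equation (3) is tight or $v_i(k+1)=\min\{v_i(k)+\alpha_i,v_{max}\}$. A spacing cannot grow while the follower stays at $v_{max}$, so

$$s_i(t_{i-1})\le\max\{s_i(0),d_i(v_{max},v_{min})\}+\tau V\lceil V/\alpha_i\rceil.$$

Moreover, $\Delta\le\delta$, and convexity gives $\rho_h\le\lceil h\rceil$. With $U=v_{max}-v_0$, it follows that $\underline P_i\le s_i(0)/(\tau U)+C_i$, where $C_i$ depends on neither $n$ nor the initial state. Conversely, CAV $n$ must gain $\sum_i(s_i(0)-d_i(v_0,v_0)-\delta)$ on the leader, and it gains at most $\tau U$ per step. With these choices, the sum is optimal up to an additive constant per vehicle.

## 4. Conclusion

For a nominal platoon behind a constant-speed leader, under the assumptions of Section 2, we have proved a corrected form of the horizon theorem of Zhang and Du. One scalar in Equation (8) is chosen to meet the terminal constraint. Safety then follows from a braking inequality and a telescoping sum.
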